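# Modular Networks for Recovering Non-Linearities with Jumps: the Effect of Module Sizes at Typical Jump Points

Claude

*Autonomous unpublished manuscript*

Abstract: *The modular networks of Hasiewicz estimate a non-linear characteristic by local means on $2^m$ equal cells. The same construction works with modules of any size. We determine what other sizes gain when the characteristic is Lipschitz apart from $J$ jumps at typical positions. The input is i.i.d. with a continuous positive density, the noise is white and Gaussian, and the network is selected from $N$ data by a hold-out rule. For any set of available resolutions that includes the dyadic ones, and for randomly placed jumps, the order in probability of the integrated squared error is given by a count of rational points. With module sizes up to $(\log N)^\alpha$, the error is $N^{-(J+\beta)/(2J+\beta)+o(1)}$ for almost all jump positions, where $\beta=\max(0,1-1/\alpha)$. For a fixed stock of $d\ge2$ prime sizes, including 2, the error has the scale $N^{-1/2}(\log N)^{-(d-1)/(2J)}$. We find the exact constant, a Weibull limit law for randomly placed jumps, and a law of the iterated logarithm for almost all jump positions.*

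Keywords: Modular networks, Regressogram, Jump points, Diophantine approximation, Weibull law.

## 1. INTRODUCTION

Hasiewicz (2000) proposed to recover a non-linear characteristic by a network assembled from standard modules. Each module receives a scaled and shifted copy of the input, and the whole network computes local means of the output on a regular grid. All module sizes are powers of two, and the way in which they are combined has no effect on the estimate.

His experiments show a weakness of this design. Jumps at dyadic points are recovered very well, while other jumps leave a large bias. With $K$ cells and $N$ data, a typical jump contributes a squared bias of order $1/K$ against a variance of order $K/N$. The resulting error is of order $N^{-1/2}$.

Nothing in the construction forces the sizes to be powers of two. We therefore ask: *what is gained by keeping modules of other sizes in stock, and how large must they be?* New sizes give new grids, one of which may pass close to all the jumps. However, small modules only give resolutions with small prime factors, and these are sparse and have large common divisors.

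The related work falls into three groups:

1. **Histogram-type estimators.** The loss caused by a jump inside a cell is classical (Scott, 1992). The number of equal cells can be chosen from the data almost as well as by an oracle (Li, 1987; Györfi *et al.*, 2002; Birgé and Rozenholc, 2006). Such results do not give the size of the oracle's error. Estimators with adaptive partitions avoid the difficulty (Donoho and Johnstone, 1994; Boysen *et al.*, 2009), but abandon the regular grid.
2. **Approximation by fractions with prescribed denominators** (Gallagher, 1965; Koukoulopoulos and Maynard, 2020; Koukoulopoulos *et al.*, 2024). Hauke-Treuer and Munsch (2026) study the uniform version of this problem, in which a good fraction is required at every scale.
3. **Limit laws in metric number theory.** Poisson laws are known for lacunary sequences (Rudnick and Zaharescu, 2002) and for random lattices (Björklund and Gorodnik, 2023). Philipp (1994) obtained Gaussian-type laws for sequences generated by finitely many primes.

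We prove two main results, both for typical jump positions. Theorem 2 gives the order of the error for an arbitrary set of resolutions containing the dyadic ones. It implies that, among stocks with all sizes up to $(\log N)^\alpha$, the exponent $1/2$ improves exactly when $\alpha>1$. Theorem 3 treats a fixed stock of prime sizes and gives the exact constant, the limit distribution and the almost sure upper envelope of the error. In particular, adding one module type, of size 3, makes the error $o(N^{-1/2})$ for almost all jump positions. We know of no earlier results of either kind. The main new tool is an exponential law for fractions whose denominators are composed of finitely many primes (Lemma 2).

Section 2 states the problem, and Section 3 collects the facts on rational approximation. The networks and their accuracy are described in Section 4. Sections 5 and 6 contain the main results, and Section 7 concludes. Technical proofs are in the Appendices.

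## 2. THE RECOVERING PROBLEM

We observe $(x_k,y_k)$, $k=1,\dots,N$, where
$$y_k=R(x_k)+z_k. \tag{2.1}$$
The following assumptions hold throughout.

Assumption 1: The inputs $x_k\in[0,1)$ are i.i.d. Their density $f$ is continuous on $[0,1]$, and $f\ge\delta>0$.

Assumption 2: The $z_k$ are i.i.d. $N(0,\sigma^2)$, $\sigma>0$, and independent of the inputs.

Assumption 3: With $1(\cdot)$ denoting the unit step,
$$R(x)=R_0(x)+\sum_{j=1}^J a_j\,1(x-\theta_j). \tag{2.2}$$
Here $J\ge1$, $R_0$ is Lipschitz with constant $L_R$, all $a_j\ne0$, and the points $\theta_j\in(0,1)$ are distinct.

The estimator knows none of these quantities. Accuracy is measured by $\|u\|^2=\int_0^1u^2f\,dx$.

We keep $R_0$ and the $a_j$ fixed and vary $\theta=(\theta_1,\dots,\theta_J)$. The jumps are *randomly placed* if $\theta$ has a fixed Lebesgue density on $(0,1)^J$ and is independent of the inputs and the noise. Logarithms are natural, and $c,C$ denote positive constants that may change from line to line.

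## 3. THE RATIONAL APPROXIMATION

Let $\lambda$ be Lebesgue measure on $\mathbb T^J=\mathbb R^J/\mathbb Z^J$. The *order* of a rational point $\xi\in\mathbb T^J$ is the least $q\ge1$ with $q\xi=0$. The number of points of order $q$ is
$$\varphi_J(q)=q^J\prod_{p\mid q}(1-p^{-J}).$$
The grid $\Lambda_K=\{\xi:K\xi=0\}$ consists of the points whose orders divide $K$.

LEMMA 1. Let $\mathcal P$ be a finite union of grids $\Lambda_K$, let $r>0$, and suppose that $V=|\mathcal P|r^J\ge1$. Then
$$\lambda\{\theta:\operatorname{dist}_\infty(\theta,\mathcal P)>r\}\le CV^{-1/2},$$
where $C$ depends only on $J$.

The proof is in Appendix A. For $J=1$ it rests on a theorem of Koukoulopoulos *et al.* (2024).

Now fix a set $S$ of $d$ primes with $2\in S$. An *$S$-number* is a positive integer with all prime factors in $S$. Write $v(q)$ for the exponent of 2 in $q$. Fix also a symmetric convex body $\Omega\subset\mathbb R^J$.

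LEMMA 2. Let $L$ be a sufficiently large integer. To each $S$-number $q<2^L$ assign a radius $\rho_q\ge0$ with $q\rho_q\Omega\subset(-\frac12,\frac12)^J$. Put
$$E_q=\bigcup_{\xi\text{ of order }q}(\xi+\rho_q\Omega),\qquad V_i=\sum_{v(q)=i}\lambda(E_q),\qquad V=\sum_iV_i,$$
and let $H$ be the complement of $\bigcup_qE_q$. If $V_i\le(\log L)^2/L$ for every $i$, then
$$\lambda(H)=\exp\left\{-V+O\big((\log L)^6/L\big)\right\}. \tag{3.1}$$
Moreover, for each fixed dyadic cube $U$,
$$\lambda(H\cap U)=\lambda(H)\lambda(U)+o(1)\qquad\text{as }L\to\infty. \tag{3.2}$$
Both estimates are uniform in the radii.

The proof is in Appendix B. The error in (3.1) is relative, so the estimate remains useful when $\lambda(H)$ is very small. This is needed for the almost sure result of Section 6.

## 4. MODULAR NETWORKS

### 4.1. Network Architecture

A basic module of size $B_0$ uses $B_0+1$ perceptrons to split $[0,1)$ into $B_0$ equal cells. It returns the mean of the training outputs in the cell of its input, and returns 0 for an empty cell or an input outside $[0,1)$.

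A module of size $B_i$ at level $i$ connects in parallel $B_i$ copies of the network of level $i-1$. The copies are fed with $B_ix-n$, $n=0,\dots,B_i-1$. The complete network has $K=B_0B_1\cdots B_i$ equal cells, and we denote its estimate by $R_N(x;K)$. Hasiewicz's networks correspond to $B_i=2^{m_i}$.

Let $\mathcal K$ be the set of available resolutions $K$. It may depend on $N$, and **it is always assumed to contain all powers of two**, including 1. If the sizes in stock are the primes of $S$, then $\mathcal K$ is the set of $S$-numbers. Stocking all sizes up to $B$ is equivalent to stocking the primes up to $B$.

### 4.2. Complexity Selection

Set aside the last $\nu=\lfloor N/\log N\rfloor$ observations. On the others, train all networks with $K\in\mathcal K$ and $K\le N^{3/4}$. Let $\hat K$ minimize the sum of squared prediction errors on the observations set aside. Our object of study is
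$$\hat e_N=\|R_{N-\nu}(\cdot;\hat K)-R\|^2.$$

### 4.3. Accuracy

Let $\mathrm{ISB}(K)$ be the squared distance from $R$ to the space of functions constant on the $K$ cells. Put
$$\Delta_{K,j}=\min_{n\in\mathbb Z}|\theta_j-n/K|,\qquad \Delta_K=\max_j\Delta_{K,j}.$$

LEMMA 3. For all $K\ge1$,
$$c(\theta)\Delta_K\le\mathrm{ISB}(K)\le C(\Delta_K+K^{-2}), \tag{4.1}$$
where $c(\theta)>0$ and $C$ does not depend on $\theta$. As $K\to\infty$,
$$\mathrm{ISB}(K)^{1/2}=(1+o(1))\Big[\sum_ja_j^2f(\theta_j)\Delta_{K,j}(1-K\Delta_{K,j})\Big]^{1/2}+O(1/K). \tag{4.2}$$

PROOF. The distance from $R_0$ to the cellwise constant functions is at most $L_R/K$. Moving each jump to the nearest grid point gives the upper bound in (4.1).

For the lower bound, let $\tau$ be the least distance between the points $0,\theta_1,\dots,\theta_J,1$. Put $h=\min\{\Delta_{K,j},\tau,|a_j|/(4L_R+1)\}$. For $0<u<h$, the points $\theta_j\pm u$ lie in one cell, and the values of $R$ there differ by at least $|a_j|/2$. Hence $\mathrm{ISB}(K)\ge\delta a_j^2h/8\ge c(\theta)\Delta_{K,j}$.

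For $K>1/\tau$, each cell contains at most one jump. If $\theta_j$ splits its cell into parts of probabilities $p_-$ and $p_+$, the step part of (2.2) has squared bias $a_j^2p_-p_+/(p_-+p_+)$ in that cell. The parts have lengths $\Delta_{K,j}$ and $1/K-\Delta_{K,j}$. Continuity of $f$ and the triangle inequality give (4.2). ∎

Define
$$D_N(K)=\mathrm{ISB}(K)+\sigma^2K/N,\qquad D_N^*=\min_{K\in\mathcal K}D_N(K).$$
Taking a power of two near $N^{1/2}$ shows that $D_N^*\le CN^{-1/2}$. For large $N$, the minimum is therefore attained below $N^{3/4}$.

THEOREM 1. For large $N$, with probability at least $1-N^{-2}$,
$$\|R_N(\cdot;K)-R\|^2=\Big(1+O\Big(\frac1{\log N}\Big)\Big)D_N(K)+O\Big(\frac{\log^3N}N\Big) \tag{4.3}$$
simultaneously for all $K\le N^{3/4}$, and
$$\hat e_N=\Big(1+O\Big(\frac1{\log N}\Big)\Big)D_N^*+O\Big(\frac{\log^3N}N\Big). \tag{4.4}$$
The constants do not depend on $\theta$ or $\mathcal K$.

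The proof, by standard concentration arguments, is in Appendix C.

Remark 1. In Theorems 2 and 3, the last terms in (4.3) and (4.4) are negligible. The theorems thus also describe the best network with $K\in\mathcal K$, $K\le N^{3/4}$, chosen with full knowledge of $R$ and the data. No other rule for choosing among these networks can improve on them.

## 5. EFFICIENCY ANALYSIS FOR AN ARBITRARY STOCK

Count the jump configurations that are fitted exactly by some available network with at most $Q$ cells:
$$G(Q)=\Big|\bigcup_{K\in\mathcal K,\;K\le Q}\Lambda_K\Big|.$$
An error of order $r$ permits about $Nr$ cells and requires $\theta$ to be within about $r$ of one of these configurations. This suggests the scale
$$r_N=\min\{r>0:\ G(Nr)\,r^J\ge1\}. \tag{5.1}$$
The scale is correct whatever the arithmetic structure of $\mathcal K$.

THEOREM 2. Let $\mathcal K=\mathcal K_N$ be arbitrary sets containing the powers of two, and let the jumps be randomly placed. Then both $\hat e_N/r_N$ and $r_N/\hat e_N$ are bounded in probability.

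PROOF. Put
$$W_N^-=\min_{K\in\mathcal K}\Big(\frac KN+\Delta_K\Big),\qquad W_N^+=\min_{K\in\mathcal K}\Big(\frac KN+\Delta_K+\frac1{K^2}\Big).$$
By (4.1), $c(\theta)W_N^-\le D_N^*\le CW_N^+$. We claim that, for $t\ge2$,
$$\lambda\{W_N^-\le r_N/t\}\le(2/t)^J,\qquad \lambda\{W_N^+>3tr_N\}\le Ct^{-1/2}. \tag{5.2}$$

If $W_N^-\le r=r_N/t$, then $\theta$ is within $r$ of one of $G(Nr)$ points. For every $r'\in(r,r_N)$ we have $G(Nr)\le G(Nr')<(r')^{-J}$. The measure of this event is thus at most $(2r/r')^J$. Letting $r'\uparrow r_N$ proves the first bound.

For the second bound, put $r=tr_N$. If $r\ge1$, the choice $K=1$ gives $W_N^+\le3r$. Otherwise, let $\mathcal P$ be the union of the $\Lambda_K$ with $K\in\mathcal K$ and $r^{-1/2}\le K\le Nr$. The grids with $K<r^{-1/2}$ contain together at most $r^{-(J+1)/2}\le r^{-J}$ points. Hence
$$|\mathcal P|r^J\ge G(Nr_N)r^J-1\ge t^J-1\ge t/2.$$
If $\theta$ is within $r$ of $\mathcal P$, then $W_N^+\le3r$. Lemma 1 completes the proof of (5.2).

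Since $G(Q)\le Q^{J+1}$, we have $r_N\ge N^{-(J+1)/(2J+1)}\ge N^{-2/3}$. The last term in (4.4) is therefore $o(r_N)$. The theorem follows from (5.2) and the absolute continuity of the law of $\theta$. ∎

COROLLARY 1. For the dyadic networks, $r_N\asymp N^{-1/2}$. In general, if $\mathcal K$ has $M$ members not exceeding $N$, then
$$r_N\ge N^{-1/2}M^{-1/(2J)}.$$

PROOF. In the dyadic case, $(Q/2)^J\le G(Q)\le Q^J$ for $Q\ge1$. In general, $r_N\le1$, and $G(Q)\le MQ^J$ for $Q\le N$. ∎

A better exponent thus requires polynomially many candidate resolutions. Modules of polylogarithmic size can supply them.

COROLLARY 2. Fix $\alpha>0$, let all module sizes up to $\max\{2,(\log N)^\alpha\}$ be in stock, and put $\beta=\max(0,1-1/\alpha)$. For almost every $\theta$, with probability one,
$$\hat e_N=N^{-(J+\beta)/(2J+\beta)+o(1)}.$$

PROOF. For fixed $\alpha>1$, the number of integers up to $Q$ with no prime factor above $(\log Q)^\alpha$ is $Q^{1-1/\alpha+o(1)}$ (see Hildebrand and Tenenbaum, 1993). By monotonicity in $\alpha$, it follows for every $\alpha>0$ that $\mathcal K$ has $Q^{\beta+o(1)}$ members up to $Q$ whenever $Q$ is a fixed positive power of $N$.

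Repeated doubling maps these members into $(Q/2,Q]$, with at most $1+\log_2Q$ preimages per point. Also $\varphi_J(q)=q^{J-o(1)}$. Since $\mathcal K$ is closed under taking divisors,
$$G(Q)=\sum_{q\in\mathcal K,\;q\le Q}\varphi_J(q)=Q^{J+\beta+o(1)}.$$
Consequently $r_N=N^{-(J+\beta)/(2J+\beta)+o(1)}$.

Apply (5.2) with $N=2^k$ and $t=k^3$. By the Borel–Cantelli lemma, $W_N^\pm$ have this exponent along $N=2^k$ for almost every $\theta$. Both are non-increasing in $N$, so the same holds along all $N$. Finally, (4.4) holds for all large $N$ with probability one. ∎

## 6. EFFICIENCY ANALYSIS FOR A FIXED STOCK

Let the module sizes now form a fixed set $S$ of $d\ge2$ primes with $2\in S$. Define
$$\gamma=\frac{2^{J+1-d}\,(J-1)!}{(2J)!\,(d-1)!}\prod_{p\in S}\frac{1-p^{-J}}{\log p}$$
and
$$s_N=\frac{\sigma}{\sqrt N}\left(\frac{\prod_{j=1}^Ja_j^2f(\theta_j)}{\gamma\,(\log N)^{d-1}}\right)^{1/(2J)}. \tag{6.1}$$

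THEOREM 3. For such a stock, the following hold.

(a) If the jumps are randomly placed, then for every $t>0$,
$$P\{\hat e_N>ts_N\}\to\exp(-t^{2J})\qquad\text{as }N\to\infty.$$

(b) For almost every $\theta$, with probability one,
$$\limsup_{N\to\infty}\frac{\hat e_N}{s_N(\log\log N)^{1/(2J)}}=1.$$

PROOF. First fix positive weights $b=(b_1,\dots,b_J)$ and consider
$$T_N=T_N(\theta;b)=\min_{K\in\mathcal K}\Big(\frac{\sigma^2K}N+\sum_jb_j\Delta_{K,j}\Big).$$
In Steps 1–3, $s_N$ denotes (6.1) with $b_j$ in place of $a_j^2f(\theta_j)$.

*Step 1. The distribution of $T_N$.* Let $r=ts_N$, where $t$ is bounded away from zero and $t^{2J}\le2\log\log N$. Put $Q=Nr/\sigma^2$, so that $\log Q\sim\frac12\log N$.

The set $\mathcal K$ is closed under taking divisors. Hence, up to a null set, $\{T_N>r\}$ is the set $H$ of Lemma 2 with
$$\Omega=\Big\{u:\sum_jb_j|u_j|\le1\Big\},\qquad \rho_q=r(1-q/Q)_+,\qquad L=\lceil\log_2N\rceil.$$
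We have $q\rho_q\le rQ\to0$ because $d\ge2$. With $F(u)=u^J(1-u)_+^J$,
$$V=\frac{2^J(rQ)^J}{J!\prod_jb_j}\sum_{q\in\mathcal K}\frac{\varphi_J(q)}{q^J}F(q/Q). \tag{6.2}$$

Write $q=2^im$ with $m$ odd. For fixed $m\le Q$, the sum over $i\ge0$ equals
$$\frac{\varphi_J(m)}{m^J}(1-2^{-J})\,\tilde F\big(\log_2(m/Q)\big)+O\big((m/Q)^J\big),$$
where $\tilde F(x)=\sum_{i\in\mathbb Z}F(2^{i+x})$. This function is continuous and 1-periodic, with mean
$$\frac1{\log2}\int_0^1F(u)\frac{du}u=\frac{(J-1)!\,J!}{(2J)!\,\log2}.$$

The odd $S$-numbers $m\le Q$ correspond to the integer points of a simplex. Their number is asymptotic to
$$\frac{(\log Q)^{d-1}}{(d-1)!\prod_{p\in S,\,p>2}\log p}.$$
All but a vanishing fraction are divisible by every odd prime of $S$ and satisfy $m\le Q/\log Q$. Moreover, $\log_2(m/Q)$ is asymptotically equidistributed modulo 1. To see this, vary the exponent of one odd prime $p$ at a time, keeping the others fixed. Since $\log_2p$ is irrational, Weyl's theorem applies along each long segment, uniformly in its starting point.

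Inserting these facts into (6.2) gives
$$V=(1+o(1))\frac{\gamma N^Jr^{2J}(\log N)^{d-1}}{\sigma^{2J}\prod_jb_j}=(1+o(1))\,t^{2J}. \tag{6.3}$$

An interval $(x/2,x]$ with $x\le Q$ contains $O(L^{d-2})$ odd $S$-numbers. Summing over such intervals yields
$$V_i\le C(rQ)^JL^{d-2}\le CV/L\le C(\log L)/L. \tag{6.4}$$
Lemma 2 therefore applies, and
$$\lambda\{T_N>ts_N\}=(1+o(1))e^{-V}. \tag{6.5}$$

*Step 2. The upper envelope.* Fix $\varepsilon\in(0,1)$. Take $N_k=\lfloor(1+\varepsilon)^k\rfloor$ and $t^{2J}=(1+\varepsilon)\log\log N_k$. The measures in (6.5) are then $k^{-1-\varepsilon+o(1)}$, which is summable. Apply the Borel–Cantelli lemma, use the monotonicity of $T_N$ in $N$, and let $\varepsilon\downarrow0$. For almost every $\theta$, we obtain
$$\limsup_{N\to\infty}\frac{T_N}{s_N(\log\log N)^{1/(2J)}}\le1. \tag{6.6}$$

*Step 3. Equality in (6.6).* For large $n$, let $k$ run through the multiples of $\lceil\log n\rceil$ in $[n,2n]$. Let $A_k$ be the event in (6.5) with $N=2^k$ and $t^{2J}=(1-\varepsilon)\log\log N$. Denote its parameters by $r^{(k)},Q^{(k)},V^{(k)}$. Since $\lambda(A_k)=n^{-1+\varepsilon+o(1)}$, we have $\sum_k\lambda(A_k)\to\infty$.

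For $k<k'$, the intersection $A_k\cap A_{k'}$ is again a set $H$, in which each $q$ receives the larger of its two radii. By (6.4), Lemma 2 applies with $L=2n$. The total mass differs from $V^{(k)}+V^{(k')}$ by at most
$$C(r^{(k')})^J\sum_{q\in\mathcal K,\;q\le Q^{(k)}}q^J\le C\Big(\frac{r^{(k')}}{r^{(k)}}\Big)^JV^{(k)}=o(1).$$
Here we used $r^{(k')}/r^{(k)}\le C2^{-(k'-k)/2}$ and $V^{(k)}=O(\log n)$.

Thus $\lambda(A_k\cap A_{k'})=(1+o(1))\lambda(A_k)\lambda(A_{k'})$ uniformly. Chebyshev's inequality gives $\lambda(\bigcup_kA_k)\to1$. Almost every $\theta$ therefore belongs to this union for infinitely many $n$. Letting $\varepsilon\downarrow0$ gives equality in (6.6).

*Step 4. Weights depending on $\theta$.* If every $b_j$ changes by a factor between $e^{-\eta}$ and $e^\eta$, then $T_N$ and $s_N$ change by factors in the same range. Apply Steps 2 and 3 to a countable dense set of weights. Equality in (6.6) follows for the weights $b_j(\theta)=a_j^2f(\theta_j)$ and almost every $\theta$.

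For fixed $b$ and $t$, (3.2), (6.3) and (6.5) give
$$\lambda(U\cap\{T_N>ts_N\})\to\lambda(U)\exp(-t^{2J})$$
for every dyadic cube $U$. Approximate $b(\theta)$ uniformly, and the density of $\theta$ in $L^1$, by functions constant on small dyadic cubes. This proves (a) with $T_N(\theta;b(\theta))$ in place of $\hat e_N$.

*Step 5. Return to the network.* Take $b=b(\theta)$. We have $\lambda\{\Delta_K\le K^{-1.1}\}\le2K^{-0.1}$, and this bound is summable over the $S$-numbers. For almost every $\theta$, therefore, $\Delta_K\ge c(\theta)K^{-1.1}$ for all $K\in\mathcal K$.

Fix such a $\theta$ satisfying (6.6). By (4.1), both $T_N$ and $D_N^*$ lie between $cN^{-11/21}$ and $CN^{-1/2}$. A minimizer of either satisfies $K\ge cN^{5/11}$, so $K^{-2}$ is negligible compared with both minima.

At a minimizer of $T_N$, (6.6) gives $K\Delta_K\le CNT_N^2\to0$. Hence (4.2) yields $D_N^*\le(1+o(1))T_N$. At a minimizer of $D_N$, (4.1) now gives $K\Delta_K\le CN(D_N^*)^2\to0$, and (4.2) yields the reverse inequality.

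Thus $D_N^*/T_N\to1$. By (4.4), $\hat e_N/T_N\to1$ with probability one, which proves (a) and (b). ∎

COROLLARY 3. For one jump and modules of sizes 2 and 3, Theorem 3 holds with
$$s_N=\sigma|a_1|\sqrt{\frac{6\,(\log2)(\log3)\,f(\theta_1)}{N\log N}},$$
and the limit in (a) is the Rayleigh tail $\exp(-t^2)$.

Remark 2. The restriction to typical $\theta$ cannot be removed. The blocky function of Donoho and Johnstone (1994), used in Hasiewicz's experiments, is piecewise constant with jumps at multiples of $1/100$, one of them at $2/5$. With sizes 2 and 3, we have $\Delta_K\ge1/(5K)$, so the error stays of order $N^{-1/2}$. With sizes 2 and 5, the resolution $K=100$ has no bias, and Theorem 1 gives an error of $O(\log^3N/N)$.

## 7. CONCLUSIONS

For non-linearities with jumps at typical positions, the sizes of the modules in stock determine the accuracy of a modular network:

1. For any set of resolutions containing the dyadic ones, the order of the error is given by the count (5.1).
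2. In a fixed stock, each additional prime size gains a factor of order $(\log N)^{1/(2J)}$. Which prime is added affects only the constant.
3. Sizes up to $(\log N)^\alpha$ improve the exponent of $N$ exactly when $\alpha>1$.
4. One hold-out rule realizes these gains without knowing the number or the positions of the jumps.

The results are asymptotic and concern regular grids, Gaussian white noise and the memoryless model (2.1). For growing stocks we have determined the order of the error, but not its limit law.

## APPENDIX A. PROOF OF LEMMA 1

**The case $J=1$.** We use Theorem 2 of Koukoulopoulos *et al.* (2024). Let $\psi:\mathbb N\to[0,1/2]$, and let $X(\theta)$ count the reduced fractions $n/q$ with $q\le Q$ and $|\theta-n/q|<\psi(q)/q$. Put $\Psi=2\sum_{q\le Q}\varphi_1(q)\psi(q)/q$. The theorem states that, for every $\varepsilon>0$,
$$\int_0^1(X-\Psi)^2d\theta\le\Psi+C_\varepsilon\Psi^{1+\varepsilon},$$
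where $C_\varepsilon$ depends only on $\varepsilon$.

If $\mathcal P$ contains a grid $\Lambda_K$ with $rK>1/2$, every point is within $r$ of $\mathcal P$. Otherwise, let $Q$ be the largest order occurring in $\mathcal P$. For $q\le Q$, put $\psi(q)=rq$ if $q$ occurs as an order, and $\psi(q)=0$ if not. Then $\Psi=2V$. Chebyshev's inequality with $\varepsilon=1/2$ gives $\lambda\{X=0\}\le CV^{-1/2}$.

**The case $J\ge2$.** As in Gallagher (1965), higher dimension permits an elementary argument. The set $\mathcal P$ is invariant under $GL_J(\mathbb Z)$. Hence, for $h\in\mathbb Z^J\setminus\{0\}$, the quantity $|\sum_{\xi\in\mathcal P}e^{2\pi ih\cdot\xi}|^2$ depends only on $n=\gcd(h_1,\dots,h_J)$. Call it $\kappa(n)$.

By orthogonality, its mean over $h\in\mathbb Z^J$ is $|\mathcal P|$. The vectors with greatest common divisor $n$ have density $n^{-J}/\zeta(J)$. Since $\kappa\ge0$,
$$\sum_{n\ge1}n^{-J}\kappa(n)\le\zeta(J)|\mathcal P|.$$

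Take a smooth $w\ge0$ supported in $(-1,1)^J$ with integral 1. Rapid decay of $\hat w$ gives $\sum_{k\ne0}|\hat w(uk)|^2\le Cu^{-J}$ for all $u>0$. The function
$$X(\theta)=\sum_{\xi\in\mathcal P+\mathbb Z^J}w((\theta-\xi)/r)$$
has mean $V$. By Parseval's identity,
$$\operatorname{var}X\le r^{2J}\sum_{n\ge1}\kappa(n)\sum_{k\ne0}|\hat w(rnk)|^2\le Cr^J\sum_{n\ge1}n^{-J}\kappa(n)\le CV.$$
Thus $\lambda\{X=0\}\le C/V$. ∎

## APPENDIX B. PROOF OF LEMMA 2

Constants depend only on $S$, $J$ and $\Omega$. We discard the null sets $E_q$ with $\rho_q=0$. At most $L^d$ sets remain, and $\lambda(E_q)\asymp(q\rho_q)^J$.

### B1. Overlaps

For $q\ne q'$,
$$\lambda(E_q\cap E_{q'})\le C\lambda(E_q)\lambda(E_{q'}). \tag{B.1}$$
To prove this, assume $\rho_{q'}\le\rho_q$ and put $\ell=\operatorname{lcm}(q,q')$. If two translates intersect, the difference of their centres is a non-zero point of $\Lambda_\ell$ in $2\rho_q\Omega$. There are at most $C(\ell\rho_q)^J$ such points. Each arises from at most $\gcd(q,q')^J$ pairs of centres, and each pair contributes measure at most $C\rho_{q'}^J$. Multiplying these bounds gives (B.1).

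### B2. Conditioning on periodic events

Let $\mathcal F_l$ be the $\sigma$-field of sets invariant under translation by $2^{-l}\mathbb Z^J$. Put $A=2d+4$. We show that there is an integer $g\asymp(\log L)^2$ such that
$$|\lambda(E_q\cap E_{q'}\mid\mathcal F_l)-\lambda(E_q\cap E_{q'})|\le CL^{-A} \tag{B.2}$$
whenever $l\ge\max\{v(q),v(q')\}+g$. The case $q=q'$ is included.

Let $q_0$ be the product of the distinct primes dividing $q$, and put $n=q/q_0$. A point $\xi$ has order $q$ exactly when $n\xi$ has order $q_0$. Therefore
$$E_q=\{\theta:n\theta\in\Gamma_q\}, \tag{B.3}$$
where $\Gamma_q$ is a union of a bounded number of translates of $n\rho_q\Omega$. Define $n'$ likewise for $q'$.

The indicator of $\Gamma_q$ lies between two $[0,1]$-valued functions with Lipschitz constant $L^A$ whose integrals differ by $O(L^{-A})$. By Jackson's theorem, each is uniformly within $L^{-A}$ of a trigonometric polynomial of degree $O(L^{2A})$. Multiplication by $n$ or $n'$ preserves $\lambda$. It thus suffices to show that, for two such polynomials, $u(n\theta)u'(n'\theta)$ has constant conditional expectation given $\mathcal F_l$.

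Conditioning on $\mathcal F_l$ retains exactly the frequencies divisible by $2^l$. Working coordinatewise, we must show that a non-zero integer $hn+h'n'$, with $|h|,|h'|\le CL^{2A}$, is not divisible by $2^l$. This is clear if $hh'=0$.

Otherwise, we use the following consequence of the main theorem of Yu (2007). Let $\alpha_0,\dots,\alpha_d$ be non-zero rationals, where $\alpha_i$ has numerator and denominator at most $M_i\ge3$ in modulus. Let $k_i$ be integers with $|k_i|\le L$, $L\ge3$, and suppose that $\prod_i\alpha_i^{k_i}\ne1$. Then
$$v\Big(\prod_i\alpha_i^{k_i}-1\Big)\le C_d\Big(\prod_i\log M_i\Big)\log L.$$
Apply this to $(-h/h')(n/n')$, with $\alpha_0=-h/h'$ and the primes of $S$ as the other $\alpha_i$. We obtain
$$v(hn+h'n')\le v(n')+C(\log L)^2,$$
which proves (B.2).

### B3. Recursion over the exponent of 2

The induction below follows the proof of the local lemma of Erdős and Lovász (1975). Peres and Schlag (2010) used that method for lacunary sequences.

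Let $Y_i$ count the sets $E_q$ with $v(q)=i$ that contain $\theta$. Put
$$H_i=\{Y_j=0\text{ for all }j\ge i\},\qquad h_i=\lambda(H_i),\qquad \mu=(\log L)^2/L.$$
Then $H_0=H$, and $h_i=1$ for $i\ge L$. By (B.3), $H_{l+1}\in\mathcal F_l$. For large $L$, the errors in (B.2), summed over all pairs, total at most $L^{-3}$.

We have $h_{i+1}-h_i=\lambda(\{Y_i\ge1\}\cap H_{i+1})$. Since $H_{i+1}\subset H_{i+g+1}$, (B.2) gives
$$h_{i+1}-h_i\le(V_i+L^{-3})h_{i+g+1}. \tag{B.4}$$
For a lower bound, put $Z=Y_i+\dots+Y_{i+g}$. Pointwise,
$$I_{\{Y_i\ge1\}\cap H_{i+1}}\ge Y_iI_{H_{i+g+1}}-Y_i(Z-1)I_{H_{i+2g+1}}.$$
Here $Y_i(Z-1)$ counts ordered pairs of distinct sets $E_q,E_{q'}$ containing $\theta$, with $v(q)=i\le v(q')\le i+g$. Hence (B.1) and (B.2) give
$$h_{i+1}-h_i\ge(V_i-L^{-3})h_{i+g+1}-(Cg\mu^2+L^{-3})h_{i+2g+1}. \tag{B.5}$$

We claim that $h_i\ge(1-4\mu)h_{i+1}$ for all $i$. This is trivial for $i\ge L$. If it holds for all larger indices, then $h_{i+g+1}\le2h_{i+1}$, because $g\mu\to0$. Now (B.4) and $V_i+L^{-3}\le2\mu$ give the claim for $i$.

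Consequently $h_{i+g+1}$ and $h_{i+2g+1}$ both equal $(1+O(g\mu))h_{i+1}$. By (B.4) and (B.5),
$$h_i/h_{i+1}=1-V_i+O(g\mu^2).$$
Taking logarithms and summing over $0\le i<L$ gives $\log h_0=-V+O(Lg\mu^2)$, which is (3.1).

Finally, a dyadic cube of side $2^{-l}$ is independent of $\mathcal F_l$, and hence of $H_{l+1}$. Since $\lambda(H_{l+1}\setminus H_0)\le(l+1)\mu$, (3.2) follows. ∎

## APPENDIX C. PROOF OF THEOREM 1

Put $\eta=1/\log N$, and let the training sample have size $n\in\{N,N-\nu\}$. For a cell $I$, let $p_I$ be its probability, $n_I$ its number of training inputs, and $g_I$ the $f$-weighted mean of $R$ on $I$. Let $\bar R_I$ and $\bar z_I$ be the sample means of $R(x_k)$ and $z_k$ in $I$. If no cell is empty,
$$\|R_n(\cdot;K)-R\|^2=\mathrm{ISB}(K)+\sum_Ip_I(\bar R_I-g_I+\bar z_I)^2. \tag{C.1}$$

The networks with $K\le N^{3/4}$ have at most $N^{3/2}$ cells in total, and each cell satisfies $np_I\ge cN^{1/4}$. With probability $1-O(N^{-3})$, the following hold for all these networks and cells:

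1. $|n_I/(np_I)-1|\le\eta$, by Chernoff's bound.
2. $(\bar R_I-g_I)^2\le C(\operatorname{osc}_IR)^2(\log N)/n_I$, by Hoeffding's inequality conditional on the cell memberships.
3. $|\bar z_I|\le1$ and $|\sum_In_I\bar z_I^2/\sigma^2-K|\le\eta K+C\eta^{-1}\log N$, by Gaussian and $\chi^2_K$ tail bounds conditional on the inputs.

Since $R$ has bounded variation, items 1 and 2 give $\sum_Ip_I(\bar R_I-g_I)^2\le C(\log N)/N$. Use items 1 and 3 and the inequality $2|xy|\le\eta x^2+y^2/\eta$ in (C.1). As $n=(1+O(\eta))N$, this gives the right-hand side of (4.3) for both values of $n$.

Now condition on a training sample of size $N-\nu$ with these properties. The functions $u_K=R_{N-\nu}(\cdot;K)-R$ are uniformly bounded. Up to a term independent of $K$, the normalized hold-out criterion is an average of $\nu$ independent copies of
$$X_K=u_K(x)^2-2zu_K(x).$$
We have $EX_K=\|u_K\|^2$ and $E|X_K|^k\le C^kk!\,\|u_K\|^2$ for $k\ge2$. By Bernstein's inequality, with probability $1-O(N^{-3})$, each of these averages differs from $\|u_K\|^2$ by at most
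$$\eta\|u_K\|^2+C\frac{\log N}{\eta\nu}\le\eta\|u_K\|^2+C\frac{\log^3N}N.$$
Hence
$$\min_K\|u_K\|^2\le\hat e_N\le(1+C\eta)\min_K\|u_K\|^2+C\frac{\log^3N}N,$$
where the minimum runs over the candidates. Together with the first part, this proves (4.4). ∎
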